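# Sample Efficiency of Consistency Regularization, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Dong, Ward, Dhillon, Sanghavi and Lei found the exact risks of two ways to use label invariant augmentations in linear regression: data augmentation consistency (DAC), and empirical risk minimization on the augmented data (DA-ERM). We give a simpler proof of their theorem under the same hypotheses. In a suitable orthonormal basis, DAC is DA-ERM with some coordinates set to zero. A single scalar variance then gives both risks and both bounds on their difference. The proof also shows that DAC is at least as accurate for every realization of the noise, and it determines when the advantage is strict. Finally, we recover their bounds for misspecified augmentations without a spectral decomposition.

## 1 Introduction

A learner who has transformed copies of the training inputs can use them in two ways. DA-ERM gives each copy the label of its original and fits the enlarged dataset. DAC fits the original dataset and requires the predictions on all copies of an input to agree.

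The main theorem of Yang et al. (2022) compares these methods in fixed design linear regression. Suppose there are $N$ samples in dimension $d$, the noise variance is $\sigma^2$, and the augmentations move $d_{\rm aug}$ directions. Then DAC has risk $(d-d_{\rm aug})\sigma^2/N$, and DA-ERM pays a further $d'\sigma^2/N$ for an explicit $d'\in[0,d_{\rm aug}]$.

Their proof writes each estimator through an inverse Gram matrix and reduces its risk to a trace, with one chain of projector identities for each method. It is not long, but it leaves three things for the reader to verify: the closed form of the constrained estimator, the value of its trace, and the bounds on $d'$. This suggests a question:

*Can the whole theorem be read off without solving either regression in matrix form?*

It can. The two methods minimize the same quadratic, and Gram–Schmidt separates both that quadratic and the DAC constraint into scalar problems. The **main contributions** of this note are:

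- **A scalar proof of the full theorem.** The proof in Appendix A.1 uses Gram–Schmidt, the variance of an uncorrelated sum, and the fact that a squared mean is at most the mean square. It uses no matrix inverse or prior regression result. Projectors appear only at the end, to match the answer to the original definition of $d'$.
- **A sharper comparison.** The ordering of the methods holds before taking expectations, and a rank condition decides whether $d'>0$.
- **A short treatment of misspecification.** For the companion theorem on augmentations that change the labels, completing two squares replaces the eigenvalue analysis.

## 2 Related Work

**Empirical findings.** Consistency regularization goes back to Bachman et al. (2014) and is a central part of FixMatch (Sohn et al., 2020). Yang et al. (2022) compare it directly with DA-ERM on CIFAR-100.

**Theoretical studies.** The result we reprove is Theorem 1 of Yang et al. (2022), stated formally as their Theorem 5. That work also appears in the AISTATS 2023 proceedings and in Dong (2023, Chapter 4). Our numbering and comparisons refer to the arXiv text, and we know of no different proof. We share with it the underlying geometry of least squares over two nested spaces.

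Chen, Dobriban and Lee (2020) explain augmentation as variance reduction by averaging over group orbits, and they also study constrained estimators. Our inequality (6) is a finite form of their averaging principle that needs no group. Tahmasebi, Weber and Jegelka (2026) analyze orthonormal series estimators under partial group augmentation, splitting the error into an invariant part and a remainder. Their bounds concern random design and random group elements, whereas the identities here are exact for arbitrary fixed augmentations.

Choosing an orthonormal basis adapted to nested subspaces is the classical reduction of a linear model to canonical form (Scheffé, 1959). Our contribution is to apply it in the inner product of the augmented data, where it handles both estimators and the repeated label noise at once.

## 3 Problem Setup and Data Augmentation Consistency

Fix inputs $x_1,\dots,x_N\in\mathbb R^d$, the rows of a matrix $X$. The labels satisfy
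$$y=X\theta^*+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \mathbb E\varepsilon\varepsilon^\top=\sigma^2I_N.$$
Each $x_i=x_{i,0}$ has fixed augmentations $x_{i,1},\dots,x_{i,\alpha}$. Put $m=1+\alpha$. We write $\operatorname{avg}$ for the uniform average over $i\in\{1,\dots,N\}$, over $j\in\{0,\dots,\alpha\}$, or over both. Let $\bar X$ have rows $\bar x_i=\operatorname{avg}_j x_{i,j}$.

Let $A\in\mathbb R^{mN\times d}$ have rows $x_{i,j}$, grouped by $j$, and let $M$ be the vertical stack of $m$ copies of $I_N$. As in Yang et al., $A$ is assumed to have full column rank. Set
$$\Delta=A-MX,\qquad d_{\rm aug}=\operatorname{rank}\Delta,\qquad K=\ker\Delta,\qquad k=\dim K=d-d_{\rm aug}.$$
Thus $\theta\in K$ exactly when, for every $i$, the prediction $x_{i,j}^\top\theta$ does not depend on $j$.

**Definition 1 (Label invariance).** The augmentations are label invariant if they preserve the conditional law of the label. We use only the consequence that they preserve its mean, that is, $\theta^*\in K$.

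**The two estimators.** DAC and DA-ERM are
$$\hat\theta^{\rm dac}=\arg\min_{\theta\in K}\ \operatorname{avg}_i\,(x_i^\top\theta-y_i)^2,\qquad
\hat\theta^{\rm erm}=\arg\min_{\theta\in\mathbb R^d}\ \operatorname{avg}_{i,j}\,(x_{i,j}^\top\theta-y_i)^2.\tag{1}$$
Their accuracy is measured by
$$L(\theta)=\operatorname{avg}_{i,j}\big(x_{i,j}^\top(\theta-\theta^*)\big)^2.$$
This is also the excess risk, since $L(\theta^*)=0$.

## 4 Linear Model and Label Invariant Augmentations

**Theorem 1 (Yang et al.; informal, formally Theorem 3).** *Under label invariant augmentations, the expected excess risk is $(d-d_{\rm aug})\sigma^2/N$ for DAC and $(d-d_{\rm aug}+d')\sigma^2/N$ for DA-ERM, where $0\le d'\le d_{\rm aug}$.*

**Remark 1 (Why the proof is short).** Make the features orthonormal on the augmented data, starting with the $k$ features that augmentation leaves unchanged. Each coefficient is then fitted separately. An unchanged feature costs exactly $\sigma^2/N$. Any other feature costs at most that much, because it meets the noise only through its average over the copies of each input. DAC fits the first $k$ coefficients, and DA-ERM fits all $d$.

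**Corollary 1.** *Under the same hypotheses:*

*(a) $L(\hat\theta^{\rm dac})\le L(\hat\theta^{\rm erm})$ for every value of $\varepsilon$.*

*(b) $d'>0$ if and only if $\operatorname{rank}\bar X>d-d_{\rm aug}$.*

In the discussion after their theorem, Yang et al. say that the advantage is strict whenever the two projectors defining $d'$ differ, which amounts to $d_{\rm aug}>0$. The next example shows that this condition is insufficient. Their theorem is unaffected.

**Example 1.** Take $N=d=\alpha=1$, $\theta^*=0$, $x_1=1$ and $x_{1,1}=s\ne1$. Then $d_{\rm aug}=1$, $\hat\theta^{\rm dac}=0$ and $\hat\theta^{\rm erm}=(1+s)\varepsilon/(1+s^2)$. Hence
$$d'=\frac{(1+s)^2}{2(1+s^2)}.$$
As $s$ ranges over $[-1,1)$, this takes every value in $[0,1)$. For the sign flip $s=-1$, the two estimators coincide.

## 5 Beyond Label Invariant Augmentation

When $\theta^*$ need not lie in $K$, Yang et al. replace the constraint by a penalty with weight $\lambda>0$:
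$$\hat\theta^\lambda=\arg\min_\theta\ \frac1N\|X\theta-y\|_2^2+\frac{\lambda}{mN}\|\Delta\theta\|_2^2.\tag{2}$$
As in the proof of their Theorem 2, the risk is now $R(\theta)=\|X(\theta-\theta^*)\|_2^2/N$. For a matrix $Z$, write $\Sigma_Z$ for $Z^\top Z$ divided by the number of rows of $Z$, and $Z^\dagger$ for the pseudoinverse. Put
$$C=\frac{\|\Delta\theta^*\|_2}{\sqrt{mN}},\qquad T=\operatorname{tr}(\Sigma_X\Sigma_\Delta^\dagger).$$

**Theorem 2 (Yang et al.).** *For arbitrary $\theta^*$,*
$$\inf_{\lambda>0}\mathbb E R(\hat\theta^\lambda)\le\frac{(d-d_{\rm aug})\sigma^2}{N}+C\sqrt{\frac{\sigma^2T}{N}}.$$
*If $\Sigma_A\preceq c_X\Sigma_X$ and $\Sigma_A\preceq c_S\Sigma_{\bar X}$, then*
$$\mathbb E R(\hat\theta^{\rm erm})\ge\frac{\sigma^2d}{Nc_Xc_S}+\frac1N\|XA^\dagger\Delta\theta^*\|_2^2.$$

Here $C$ and the last term are their two measures of misspecification, written out. The original proof of the upper bound diagonalizes $\Sigma_X^{-1/2}\Sigma_\Delta\Sigma_X^{-1/2}$ and estimates bias and variance separately. The proof in Appendix A.2 works directly from the first-order condition, and it allows $\Sigma_X$ to be singular.

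## 6 Conclusion

Under label invariance, DAC and DA-ERM agree on $d-d_{\rm aug}$ orthonormal coordinates. On the others the true coefficient is zero, which DAC enforces and DA-ERM estimates from noise. Summing the coordinate variances gives the main theorem of Yang et al. in full. Their separate results on non-linear models and domain adaptation are outside the scope of this note.

## Appendix A: Linear Regression Models

### A.1 Linear Regression with Label Invariant Augmentations

**Theorem 3 (Formal statement of Theorem 1).** *Assume that $A$ has full column rank and $\theta^*\in K$. Let $P_A$ and $P_{\mathcal S}$ be the orthogonal projectors onto the column space of $A$ and onto $\mathcal S=\{MX\theta:\theta\in K\}$, and let*
$$d'=\frac1m\operatorname{tr}\big(M^\top(P_A-P_{\mathcal S})M\big).$$
*Then $0\le d'\le d_{\rm aug}$, and*
$$\mathbb E L(\hat\theta^{\rm dac})=\frac{(d-d_{\rm aug})\sigma^2}{N},\qquad
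\mathbb E L(\hat\theta^{\rm erm})=\frac{(d-d_{\rm aug}+d')\sigma^2}{N}.$$

**Proof.** Since $A$ has full column rank,
$$\langle v,v'\rangle=\operatorname{avg}_{i,j}\,(x_{i,j}^\top v)(x_{i,j}^\top v')\tag{3}$$
is an inner product on $\mathbb R^d$. Choose an orthonormal basis $v_1,\dots,v_d$ whose first $k$ vectors span $K$, and write $\theta=\theta^*+\sum_r t_rv_r$. Then $L(\theta)=\sum_r t_r^2$, and $\theta\in K$ means that $t_r=0$ for $r>k$.

By label invariance, $y_i=x_{i,j}^\top\theta^*+\varepsilon_i$ for every $j$. Expanding the square in the DA-ERM objective gives
$$\operatorname{avg}_{i,j}\,(x_{i,j}^\top\theta-y_i)^2=\sum_{r=1}^d(t_r^2-2t_rz_r)+\operatorname{avg}_i\varepsilon_i^2,\qquad z_r=\operatorname{avg}_i\,\varepsilon_i\,\bar x_i^\top v_r.\tag{4}$$
On $K$ this is also the DAC objective, because there the predictions do not depend on $j$. So each method sets its free coordinates to $t_r=z_r$, and
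$$L(\hat\theta^{\rm dac})=\sum_{r\le k}z_r^2,\qquad L(\hat\theta^{\rm erm})=\sum_{r\le d}z_r^2.\tag{5}$$

The $\varepsilon_i$ are uncorrelated, so $\mathbb Ez_r^2=\sigma^2w_r/N$, where
$$0\le w_r:=\operatorname{avg}_i\big(\operatorname{avg}_j x_{i,j}^\top v_r\big)^2\le\operatorname{avg}_{i,j}\,(x_{i,j}^\top v_r)^2=1.\tag{6}$$
For $r\le k$ the inner average is over equal numbers, so $w_r=1$. Taking expectations in (5) proves all the claims, with $\sum_{r>k}w_r\in[0,d_{\rm aug}]$ in place of $d'$.

It remains to match this sum to the stated formula. The vectors $u_r=Av_r/\sqrt{mN}$ form a Euclidean orthonormal basis of the column space of $A$, and the first $k$ span $AK=\mathcal S$. Hence $P_A-P_{\mathcal S}=\sum_{r>k}u_ru_r^\top$. Since $(M^\top u_r)_i=\sqrt{m/N}\,\bar x_i^\top v_r$, we get $d'=\frac1m\sum_{r>k}\|M^\top u_r\|_2^2=\sum_{r>k}w_r$. ∎

**Proof of Corollary 1.** Part (a) is immediate from (5).

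For (b), let $s\le k$. Since $x_{i,j}^\top v_s$ does not depend on $j$, we have $(\bar Xv_r)^\top(\bar Xv_s)=N\langle v_r,v_s\rangle$ for every $r$. Thus $\bar Xv_1,\dots,\bar Xv_k$ are linearly independent, and each $\bar Xv_r$ with $r>k$ is orthogonal to them. So $\operatorname{rank}\bar X>k$ exactly when one of the latter vectors is nonzero, that is, when $d'=\frac1N\sum_{r>k}\|\bar Xv_r\|_2^2>0$. ∎

### A.2 Linear Regression Beyond Label Invariant Augmentations

We treat the kernel of the penalty separately and control the rest through a pseudoinverse. This device is borrowed from the analysis of total variation penalties (Wang et al., 2016; Hütter and Rigollet, 2016).

**Proof of Theorem 2.** *DAC.* The minimizer in (2) is unique, since $X\theta=0$ and $\Delta\theta=0$ force $A\theta=0$. Put $D=\Delta/\sqrt m$ and $e=\hat\theta^\lambda-\theta^*$. Let $P$ be the orthogonal projector onto $XK$, which has dimension at most $k$, and let $B=(I-P)XD^\dagger$. Since $e-D^\dagger De\in K$, we have $(I-P)Xe=BDe$.

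Pair the first-order condition for (2) with $e$, then complete two squares:
$$\begin{aligned}
\|Xe\|_2^2&=\varepsilon^\top Xe-\lambda(D\theta^*+De)^\top De\\
&=(P\varepsilon)^\top Xe+(B^\top\varepsilon-\lambda D\theta^*)^\top De-\lambda\|De\|_2^2\\
&\le\tfrac12\|P\varepsilon\|_2^2+\tfrac12\|Xe\|_2^2+\tfrac1{4\lambda}\|B^\top\varepsilon-\lambda D\theta^*\|_2^2 .
\end{aligned}$$
Now $\|B\|_F^2\le\|XD^\dagger\|_F^2=T$ and $\|D\theta^*\|_2^2=NC^2$. Rearranging and taking expectations gives
$$\mathbb ER(\hat\theta^\lambda)\le\frac{\sigma^2k}{N}+\frac{\sigma^2T}{2\lambda N}+\frac{\lambda C^2}{2}.$$
The last two terms have infimum $C\sqrt{\sigma^2T/N}$ over $\lambda>0$. When $C$ and $\sigma^2T$ are positive, it is attained at $\lambda=\sqrt{\sigma^2T/(NC^2)}$.

*DA-ERM.* Since $My=A\theta^*-\Delta\theta^*+M\varepsilon$, we have
$$\hat\theta^{\rm erm}-\theta^*=-A^\dagger\Delta\theta^*+\xi,\qquad \xi=A^\dagger M\varepsilon.$$
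The vector $\xi$ is the DA-ERM fit to pure noise, so (4) with $\theta^*=0$ gives $\xi=\sum_rz_rv_r$. It has mean zero, and therefore
$$\mathbb ER(\hat\theta^{\rm erm})=\frac1N\|XA^\dagger\Delta\theta^*\|_2^2+\mathbb E\,\xi^\top\Sigma_X\xi.$$
The matrix of the inner product (3) is $\Sigma_A$. The two hypotheses thus give $\xi^\top\Sigma_X\xi\ge c_X^{-1}\sum_rz_r^2$ and $w_r=v_r^\top\Sigma_{\bar X}v_r\ge c_S^{-1}$. Since $\mathbb Ez_r^2=\sigma^2w_r/N$, the last term is at least $\sigma^2d/(Nc_Xc_S)$. ∎
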